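# Bagging with a non-smooth convex loss: an explicit bias formula and sharp subsample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bagging estimator averages $K$ $M$-estimators, each computed from $n\le N$ observations drawn with replacement from a dataset of size $N$. For smooth convex losses, it is known to be asymptotically normal around the true parameter when $n/\sqrt N\to\infty$. We study convex losses that need not be differentiable. The parameter space is compact and of fixed dimension, the score has a nonsingular covariance, and the population risk has a nonsingular Hölder Hessian. We derive an explicit formula for the bias, with an error bound of Berry–Esseen type. When the Hessian is Lipschitz, the formula has two consequences. First, if the subgradients have an envelope with three moments, it gives a necessary and sufficient condition for normality around the true parameter throughout the range $n/\sqrt N\to\infty$. This condition can fail for quantile regression with any prescribed finite number of moments. Second, if the envelope has tails of order $x^{-q}$ with $q>2$, full efficiency holds when $nK\gg N$ and $n\gg N^{(q-1)/(2q-3)}$. The last requirement cannot be weakened over this class of losses. We also prove that the usual variance estimator is consistent when $K\to\infty$.

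## 1. INTRODUCTION

A dataset that does not fit in memory has to be analyzed in pieces. One strategy distributes disjoint blocks over several machines and combines the local estimates (Zhang et al., 2013). Another fits the model to a single, carefully drawn subsample (Wang et al., 2018). Bagging (Breiman, 1996) needs neither a cluster nor a sampling design. It draws $K$ uniform subsamples of size $n$ from the $N$ records and averages the resulting estimates. Averaging does not change the bias, so the main question is how large $n$ must be.

Gao, Zhang and Wang (2023) prove that the bagging $M$-estimator is asymptotically normal around the true parameter when $n/\sqrt N\to\infty$. They require a convex loss with a Lipschitz Hessian, together with eighth moments, and they leave non-differentiable losses as an open problem. Zou et al. (2021) treat smooth estimating equations under sampling without replacement, and reduce $n$ further by correcting the bias of order $1/n$.

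For non-smooth losses, the closest results concern quantile regression. With bounded covariates and disjoint blocks, Volgushev et al. (2019) show that $n\gg\sqrt N\log N$ is sufficient and that $n\gg\sqrt N$ is necessary. Portnoy (2012) gives a nearly root-$n$ normal approximation, and Franguridi et al. (2020) derive a second-order bias formula. Arellano et al. (2026) and Chiang and Wu (2026) analyze the corresponding bias in panels. In these settings the bias has the same order as for a smooth loss, up to logarithms. This suggests that $\sqrt N$ might remain the threshold for every convex loss with a smooth risk and enough moments.

We show that this is false, and we determine what replaces it. Our main result is a bias formula for a general convex loss whose subgradients have a square-integrable envelope and whose risk has a Hölder Hessian. The formula depends only on the risk and on the covariance of the subgradient as a function of the parameter. That covariance can be rough even when the risk is exactly quadratic, and the bias can then be much larger than $1/n$. For a risk with a Lipschitz Hessian, we obtain the following.

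- With three moments, the limit theorem of Gao, Zhang and Wang holds in its original range after an explicit recentering. The recentering can be omitted exactly when it is smaller than the standard error. This is so under their conditions, and also for losses with bounded subgradients.
- With tails of order $x^{-q}$, $q>2$, the worst-case threshold for efficiency is $N^{(q-1)/(2q-3)}$. It equals $N^{2/3}$ at $q=3$ and exceeds $\sqrt N$ for every finite $q$. A quantile regression model attains it.

To our knowledge, the general formula and this threshold are new. The proof starts from the classical expression of the density of an $M$-estimator through a Hessian determinant (Skovgaard, 1990; Almudevar et al., 2000). Its version for quantile regression is due to Koenker and Bassett (1978) and underlies Portnoy (2012). We control the determinant by a real analogue of the inequality of Chern et al. (1969), which involves first derivatives only. We also use the standard device of smoothing with a kernel whose Fourier transform has compact support (Bhattacharya and Rao, 1976). Here the kernel acts on a linear tilt of the objective, and convexity lets us remove it afterwards.

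Section 2 gives the setting and the results. Section 3 works out examples, and Section 4 concludes. The proofs are in the Appendices.

## 2. THE METHODOLOGY

### 2.1 Model and notations

Let $Z_1,\dots,Z_N$ be independent copies of $Z$. Let $\ell_i(\theta)=\ell(\theta;Z_i)$ be a measurable loss on $\Theta\subset\mathbb R^p$, and let $\theta_0$ be the true parameter. The dimension $p$, the loss and the law of $Z$ are fixed.

For $1\le k\le K$, the subsample $\mathcal S_k$ consists of $n$ indices. All $nK$ indices are drawn independently and uniformly from $\{1,\dots,N\}$, and sums over $\mathcal S_k$ count multiplicities. Define
$$
\hat\theta^{(k)}\in\arg\min_{\theta\in\Theta}\sum_{i\in\mathcal S_k}\ell_i(\theta),\qquad
\hat\theta_{\rm BAG}=K^{-1}\sum_{k=1}^K\hat\theta^{(k)} .
$$
Ties may be broken by any measurable function of the subsample, the same for every $k$. All limits are taken as $n\to\infty$ with $n\le N$. The number $K\ge1$ is arbitrary unless stated otherwise. Write
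$$
\tau^2=(nK)^{-1}+N^{-1},\qquad b=E(\hat\theta_{\rm BAG})-\theta_0 .
$$
With the sandwich matrix $\Sigma$ defined below, we ask when
$$
\tau^{-1}(\hat\theta_{\rm BAG}-\theta_0)\to_d\mathcal N(0,\Sigma). \tag{2.1}
$$
If $nK/N\to\infty$, then (2.1) says that bagging is as efficient as the whole-sample estimator.

Let $B(r)$ be the open ball of radius $r$ around $\theta_0$, and let $\dot\ell_i(\theta)$ be a measurable subgradient. Put
$$
M(\theta)=E\{\ell_i(\theta)-\ell_i(\theta_0)\},\qquad V(\theta)=\operatorname{var}\{\dot\ell_i(\theta)\},\qquad \psi_i=\dot\ell_i(\theta_0).
$$
We abbreviate $E\{U\mathbf 1(\mathcal E)\}$ to $E[U;\mathcal E]$.

### 2.2 Statistical properties of the bagging estimator

We use the following conditions.

**(C1) (Parameter Space)** $\Theta$ is compact and convex, and $B(\delta)\subset\Theta$ for some $\delta>0$.

**(C2) (Convexity)** Almost surely, $\ell(\cdot;Z)$ is convex and continuous on $\Theta$.

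**(C3) (Variance and Curvature)** The Lipschitz constant $G=G(Z)$ of $\ell(\cdot;Z)$ on $B(\delta)$ satisfies $EG^2<\infty$. Moreover, $M(\theta)=\frac12(\theta-\theta_0)^\top H(\theta-\theta_0)+o(\|\theta-\theta_0\|^2)$, and both $H$ and $V=V(\theta_0)$ are positive definite. Set $\Sigma=H^{-1}VH^{-1}$.

**(C4) (Smoothness of the Risk)** $M$ is twice continuously differentiable on $B(\delta)$, and $\|\nabla^2M(\theta)-H\|\le C\|\theta-\theta_0\|^\alpha$ there, for some $\alpha\in(0,1]$.

Conditions (C1)–(C3) are of the type used for the ordinary central limit theorem in convex $M$-estimation (Niemiro, 1992). Condition (C4) concerns only the expected loss. We begin with a linear approximation in mean square.

**Lemma 1.** *Assume (C1)–(C3), and let $\Delta^{(k)}=\hat\theta^{(k)}-\theta_0+H^{-1}n^{-1}\sum_{i\in\mathcal S_k}\psi_i$. Then $nE\|\Delta^{(k)}\|^2\to0$.*

The lemma is proved in Appendix A. Appendix B uses it to reduce (2.1) to a question about the bias.

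**Theorem 1.** *Assume (C1)–(C3). Then $\tau^{-1}(\hat\theta_{\rm BAG}-\theta_0-b)\to_d\mathcal N(0,\Sigma)$. Hence (2.1) holds if and only if $b=o(\tau)$.*

We next identify $b$. For $\nu>0$ and $\zeta\sim\mathcal N(0,\nu\Sigma)$, define
$$
\beta(\nu)=V^{-1}H\,E\Big[\zeta\Big\{\tfrac12\operatorname{tr}\big(H^{-1}V(\theta_0+\zeta)\big)-\nu^{-1}M(\theta_0+\zeta)\Big\};\ \|\zeta\|<\delta\Big]. \tag{2.2}
$$
Set
$$
\beta=\beta(n^{-1}+N^{-1}),\qquad \lambda_n=E\{G^2\min(1,G/\sqrt n)\}.
$$
Under (C3), $\lambda_n\to0$. If $EG^3<\infty$, then $\lambda_n=O(n^{-1/2})$.

**Theorem 2.** *Assume (C1)–(C4). There is a constant $C$, independent of $n$, $N$, $K$ and the rule for breaking ties, such that*
$$
\|b-\beta\|\le Cn^{-1/2}(\lambda_n+n^{-\alpha}).
$$

The proof is in Appendix C. The vector $\beta(\nu)$ is $-H^{-1}$ times the gradient at $\theta_0$ of a Gaussian smoothing of $M(\theta)-\frac\nu2\operatorname{tr}\{H^{-1}V(\theta)\}$. For sufficiently smooth losses, a Taylor expansion of (2.2) gives the classical second-order bias (Rilstone et al., 1996). In general no such expansion exists, and $\beta$ can be of larger order than $1/n$. The next theorem, proved in Appendix D, gives the consequences for (2.1).

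**Theorem 3.** *Assume (C1)–(C4).*

*(i) Suppose that $EG^3<\infty$, $\alpha\ge1/2$ and $n\tau\to\infty$. The last condition holds whenever $n/\sqrt N\to\infty$. Then*
$$
\tau^{-1}(\hat\theta_{\rm BAG}-\theta_0-\beta)\to_d\mathcal N(0,\Sigma),
$$
*and (2.1) holds if and only if $\beta=o(\tau)$. In particular, (2.1) holds if in addition $\alpha=1$ and*
$$
\operatorname{tr}\big[H^{-1}\{V(\theta)-V\}\big]=O(\|\theta-\theta_0\|). \tag{2.3}
$$

*(ii) Suppose that $P(G>x)=O(x^{-q})$ for some $q>2$, and let $\gamma=\min\{\alpha,(q-2)/(q-1)\}$. Then (2.1) holds provided that*
$$
n^{1+\gamma}/\min(N,nK)\to\infty. \tag{2.4}
$$

*(iii) For every $q>2$ and $\alpha\in(0,1]$, there is a model satisfying (C1)–(C4) and $P(G>x)=O(x^{-q})$ in which (2.4) is also necessary for (2.1).*

When $\alpha=1$ and $nK\ge N$, condition (2.4) reads $n\gg N^{(q-1)/(2q-3)}$.

For inference, consider the variance estimator of Gao, Zhang and Wang (2023),
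$$
\widehat{\rm SE}^2=\tau^2\,\frac nK\sum_{k=1}^K(\hat\theta^{(k)}-\hat\theta_{\rm BAG})(\hat\theta^{(k)}-\hat\theta_{\rm BAG})^\top .
$$
They show that it is asymptotically unbiased for smooth losses. Appendix E proves that it is consistent without smoothness.

**Theorem 4.** *Assume (C1)–(C3) and $K\to\infty$. Then $\tau^{-2}\widehat{\rm SE}^2\to_p\Sigma$. If (2.1) also holds, then $(\widehat{\rm SE}^2)^{-1/2}(\hat\theta_{\rm BAG}-\theta_0)\to_d\mathcal N(0,I_p)$.*

## 3. EXAMPLES

**Example 1. (Smooth Losses)** Assume the conditions of Gao, Zhang and Wang (2023), and let $L(Z)$ be the Lipschitz constant of the Hessian $\ddot\ell$. On $B(\delta)$ we have
$$
\|\dot\ell(\theta)-\dot\ell(\theta_0)\|\le\{\|\ddot\ell(\theta_0)\|+\delta L(Z)\}\|\theta-\theta_0\|.
$$
Third moments of $\|\dot\ell(\theta_0)\|$, $\|\ddot\ell(\theta_0)\|$ and $L(Z)$ therefore give $EG^3<\infty$, (C4) with $\alpha=1$, and (2.3). Thus Theorem 3(i) contains their limit theorem for $n\le N$.

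The condition $n\tau\to\infty$ cannot be dropped for (2.1), even in this class. Let $\ell=e^\theta-Z\theta$ and $\Theta=[0,2]$, with $Z$ uniform on $\{1,3\}$. Then $\hat\theta^{(k)}$ is the logarithm of the subsample mean, and strong concavity on $[1,3]$ gives $b\le-1/(18n)$.

**Example 2. (Bounded Subgradients)** Suppose that $G$ is bounded, as for the spatial median or the hinge loss with bounded features. Then (2.3) follows from (A.2) and (D.1) below. Under (C1)–(C4) with $\alpha=1$, the limit (2.1) therefore holds whenever $n\tau\to\infty$.

**Example 3. (Regular Quantile Regression)** Let $\ell=\rho_\omega(Y-X^\top\theta)$, where $\rho_\omega(x)=x\{\omega-\mathbf 1(x<0)\}$. Assume (C1)–(C3) and $E\|X\|^3<\infty$. Suppose that the conditional density $f(y|x)$ is bounded and Lipschitz in $y$, uniformly in $x$. Then $\nabla^2M(\theta)=E\{XX^\top f(X^\top\theta|X)\}$, and
$$
E\{\dot\ell(\theta)\dot\ell(\theta)^\top\}=E\big[XX^\top\{\omega^2+(1-2\omega)\mathbf 1(Y<X^\top\theta)\}\big]. \tag{3.1}
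$$
Both are Lipschitz in $\theta$. Hence (2.1) holds whenever $n\tau\to\infty$.

**Example 4. (Quantile Regression with a Larger Bias)** Fix $q>2$, and put $a=1/(q-1)$ and $\gamma=1-a=(q-2)/(q-1)$. Let $U_1$ have density $(1+a)u^a$ on $(0,1)$, and let $U_2$ be independent and uniform on $(-2,0)$. Independently of both, set $U=U_1$ with probability $1/3$, and $U=U_2$ otherwise. Define
$$
X=U_1^{-a}/(1+a),\qquad Y=XU,\qquad \ell=\rho_{2/3}(Y-X\theta),\qquad\Theta=[-1,1].
$$
Then $P(Y\le0|X)=2/3$, so the model is correctly specified with $\theta_0=0$. Also $G\le X$, and $P(X>x)=\{(1+a)x\}^{-q}$ for $x\ge1$.

We have $E[X;U\in du]=du/3$ on $(-2,1)$. Therefore $M(\theta)=\theta^2/6$ exactly, and (C1)–(C4) hold with any $\alpha$. On the other hand, $E[X^2;U_1<\theta]=\theta^\gamma/(1-a^2)$ for $0\le\theta\le1$. By (3.1),
$$
V=\frac{2}{9(1-a^2)},\qquad \frac{V(\theta)}V=1-\tfrac12\theta_+^\gamma+O(|\theta|).
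$$
Substituting in (2.2), with $\zeta\sim\mathcal N(0,(n^{-1}+N^{-1})\Sigma)$, gives
$$
\beta=-\tfrac14E\zeta_+^{1+\gamma}+O(n^{-1}),\qquad\text{so that}\quad|\beta|\asymp n^{-(1+\gamma)/2}. \tag{3.2}
$$
Since $q$ is arbitrary, no finite number of moments makes $n/\sqrt N\to\infty$ sufficient for (2.1), even when the risk is quadratic.

## 4. CONCLUDING REMARKS

For a convex loss satisfying (C1)–(C4), the bias of bagging is determined by the risk and the subgradient covariance, up to the error in Theorem 2. This gives an exact criterion for normality around the true parameter under the conditions of Theorem 3(i). It also gives the sharp worst-case subsample size for each tail index $q>2$.

Several questions remain. First, our error bound is never smaller than order $1/n$. At that order the choice among tied minimizers can affect the bias (Franguridi et al., 2020). Second, our lower bounds concern the plain average. A correction that removes $\beta$ could allow smaller subsamples. Third, we have not tracked the dependence of the constants on $p$.

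## APPENDIX A: PROOF OF LEMMA 1

The following conventions apply to all appendices. We take $n$ large. The positive constants $c$ and $C$ depend only on the model and on fixed auxiliary choices.

By the substitution $\theta\mapsto H^{1/2}(\theta-\theta_0)$, we assume $\theta_0=0$ and $H=I_p$, so that $\Sigma=V$. We also normalize $\ell_i(0)=0$. Formula (2.2) is equivariant under this substitution. Replacing the resulting ellipsoid by an inscribed ball changes $\beta$ by $O(e^{-cn})$, and the new $G$ is at most a constant multiple of the old one.

Write $s=n^{-1/2}$, $\lambda=\lambda_n$ and $G_i=G(Z_i)$. Then
$$
cs\le\lambda\to0,\qquad E[G^2;sG>1]+sE[G^3;sG\le1]=\lambda,\qquad E[G;sG>1]\le s\lambda. \tag{A.1}
$$

**Step 1: oscillation of the subgradient.** The vector $E\psi_i$ is a subgradient of $M$ at $0$, so it vanishes. The function $\ell_i^\circ(\theta)=\ell_i(\theta)-\psi_i^\top\theta$ is convex and nonnegative, with mean $M(\theta)$. Let $D_i(r)$ be its Lipschitz constant on $B(\min(r,\delta))$.

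For small $r$, convexity gives
$$
rD_i(r)\le\sup_{B(2r)}\ell_i^\circ\le\sum_{j,\pm}\ell_i^\circ(\pm2\sqrt p\,re_j),
$$
where the $e_j$ are the coordinate vectors. Taking expectations, and then using dominated convergence, we obtain
$$
D_i(r)\le2G_i,\qquad ED_i(r)\le Cr\ \ (r>0),\qquad ED_i(r)^2\to0\ \ (r\to0). \tag{A.2}
$$

**Step 2: multiplicities.** Let $w_i$ be the multiplicity of $i$ in $\mathcal S_1$. Call $\mathcal S_1$ *regular* if
$$
\#\{i:w_i=1\}\ge n/4,\qquad \sum_iw_i^{2p+4}\le C_0n. \tag{A.3}
$$
For large $C_0$, it is irregular with probability $O(n^{-2})$.

To see this, first let the $w_i$ be independent Poisson variables with mean $n/N\le1$. The two sums in (A.3) then have means at least $n/e$ and at most $Cn$, respectively. Each summand has all moments of order $O(n/N)$, so each sum has sixth central moment $O(n^3)$. Thus (A.3) fails with probability $O(n^{-3})$. The true law of the $w_i$ is obtained by conditioning on $\sum_iw_i=n$, an event of probability at least $cn^{-1/2}$.

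We now condition on a regular $\mathcal S_1$. Put $\bar w=n^{-1}\sum_iw_i^2\in[1,C_0]$.

**Step 3: localization.** Fix $\delta_1\le\delta/4$ so small that $M(\theta)\ge\|\theta\|^2/3$ for $\|\theta\|\le\delta_1$. Let $L=\sum_iw_i\ell_i$ and $S=\sum_iw_i\psi_i$. Let $\tilde L$ and $\tilde S$ be the same sums restricted to indices with $sG_i\le1$.

Let $T(y)$ be the least-norm minimizer of $L(\theta)-y^\top\theta$ on $\Theta$. Let $\tilde T(y)$ be that of $\tilde L(\theta)-y^\top\theta$ on $\|\theta\|\le\delta_1$. We claim that for each $j$ there is a variable $\varrho_j$, independent of $Z_j$, such that $E\varrho_j^4\le Cs^4$ and, for all $y$,
$$
\|T(y)\|\le C(\varrho_j+\|S-y\|/n),\qquad\|\tilde T(y)\|\le C(\varrho_j+\|\tilde S-y\|/n). \tag{A.4}
$$
The proof applies to any minimizer, so the first bound with $y=0$ also holds for $\hat\theta^{(1)}$.

Put $\ell_i^*=\ell_i^\circ\mathbf 1(sG_i\le1)$, and let $s\le r\le\delta_1$. For $\|\theta\|=r$, (A.1) gives $E\ell_i^*(\theta)\ge r^2/3-2rs\lambda\ge r^2/4$. Cover this sphere by a bounded number of caps of radius $c_0r$. On a cap with center $\theta'$,
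$$
\ell_i^*\ge U_i:=\{\ell_i^*(\theta')-c_0rD_i(2r)\}_+ .
$$
For small $c_0$, (A.2) gives $EU_i\ge r^2/5$ and $EU_i^2\le Cr^2$.

For independent nonnegative variables, Chernoff's bound and $e^{-x}\le1-x+x^2/2$ yield
$$
P\Big(\sum U_i\le\tfrac12\sum EU_i\Big)\le\exp\Big\{-\frac{(\sum EU_i)^2}{8\sum EU_i^2}\Big\}.
$$
Apply this to the indices $i\ne j$ with $w_i=1$, of which there are at least $n/5$. Call $r$ *bad* if $\inf_{\|\theta\|=r}\sum_{i\ne j}w_i\ell_i^*(\theta)<nr^2/50$. Then $P(r\text{ is bad})\le Ce^{-cnr^2}$.

Consider the radii $2^{-l}\delta_1\ge s$, $l\ge0$. Let $\varrho_j$ be $s$ plus the largest bad one, or $s$ if none is bad. Summing the probability bounds gives $E\varrho_j^4\le Cs^4$.

If $\|T(y)\|<2s$, the first bound in (A.4) is immediate. Otherwise let $r$ be the largest of these radii not exceeding $\|T(y)\|$. Since $\Theta$ is bounded, $\|T(y)\|\le Cr$. At $\theta=rT(y)/\|T(y)\|$, convexity gives $L(\theta)-y^\top\theta\le0$. Hence $\sum_{i\ne j}w_i\ell_i^*(\theta)\le r\|S-y\|$. So either $r$ is bad or $r\le50\|S-y\|/n$. The same argument applies to $\tilde T$, which proves (A.4).

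**Step 4: conclusion.** Take any sequence of regular subsamples. For fixed $z$, the sum $\sum_iw_i\ell_i^\circ(sz)$ has mean $nM(sz)\to\|z\|^2/2$, and its variance tends to zero by (A.2). For random convex functions, pointwise convergence in probability to a finite limit is uniform on compact sets (Pollard, 1991).

The vector $\hat\theta^{(1)}/s$ minimizes $sS^\top z+\sum_iw_i\ell_i^\circ(sz)$ and is $O_p(1)$ by (A.4). Comparing its objective value with that of $z=-sS$ gives $\Delta^{(1)}/s\to_p0$.

The variables $\|sS\|^2$ are uniformly integrable. Indeed, split $\psi_i$ into a bounded centered part and a centered part with arbitrarily small variance. The first contributes a sum with bounded fourth moment, and the second a sum with small second moment. By (A.4), $\|\Delta^{(1)}/s\|^2$ is also uniformly integrable. Its mean therefore tends to zero, uniformly over regular subsamples.

For an irregular subsample, $E(\|\Delta^{(1)}\|^2|\mathcal S_1)\le C$. Step 2 completes the proof. ∎

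## APPENDIX B: PROOF OF THEOREM 1

Write $\hat\theta_{\rm BAG}=-\bar\psi^*+\bar\Delta$, where $\bar\psi^*$ is the mean of the $nK$ resampled scores and $\bar\Delta=K^{-1}\sum_k\Delta^{(k)}$. Then $E\bar\Delta=b$. Let $E^*$ denote expectation over the indices, with the data fixed.

For fixed $\mathcal S_1$, let $\Delta^{(1)}=\sum_{I\subset\{1,\dots,N\}}\Delta_I$ be the Hoeffding decomposition with respect to $Z_1,\dots,Z_N$. The component $\Delta_I$ vanishes unless $I\subset\mathcal S_1$. For nonempty $I$, this event has probability at most $n/N$. By orthogonality and the Cauchy–Schwarz inequality,
$$
E\|E^*\Delta^{(1)}-b\|^2=\sum_{I\ne\emptyset}E\|E^*\Delta_I\|^2\le\frac nN\sum_{I\neq\emptyset}E\|\Delta_I\|^2\le\frac nNE\|\Delta^{(1)}\|^2 .
$$
Given the data, the $\Delta^{(k)}$ are independent and identically distributed. Lemma 1 therefore gives
$$
E\|\bar\Delta-b\|^2\le(K^{-1}+n/N)E\|\Delta^{(1)}\|^2=o(\tau^2).
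$$

Let $\bar\psi=N^{-1}\sum_{i\le N}\psi_i$. We use the bootstrap central limit theorem of Bickel and Freedman (1981), which needs only a finite variance and that both sample sizes diverge. It states that the conditional law of $\sqrt{nK}(\bar\psi^*-\bar\psi)$ converges almost surely to $\mathcal N(0,V)$. Hence this vector and $\sqrt N\bar\psi$ converge jointly to independent $\mathcal N(0,V)$ vectors.

The vector $\tau^{-1}\bar\psi^*$ is a linear combination of these two, with coefficients whose squares sum to one. Passing to subsequences along which the coefficients converge gives $\tau^{-1}\bar\psi^*\to_d\mathcal N(0,V)$. This proves the limit theorem. A deterministic shift preserves this limit if and only if it tends to zero, which proves the equivalence. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $\epsilon^2=\lambda+s^{2\alpha}$. In Steps 1–6 we condition on a regular $\mathcal S_1$.

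Call a real function $\kappa$ *admissible* if $\kappa(y)=\int\hat\kappa(u)e^{\mathrm iu^\top y}du$, where $\hat\kappa$ is smooth and supported in $\|u\|\le u_0$. The constant $u_0$ is chosen in Step 3. Write $\bar\kappa=\int\kappa$. Steps 1–5 prove that, for each admissible $\kappa$,
$$
E\int T(y)\kappa(y)\,dy=\bar\kappa\,\beta(\bar w/n)+O(s\epsilon^2). \tag{C.1}
$$

**Step 1: truncation.** Let $\eta$ be a smooth even function with values in $[0,1]$, equal to one on $B(\delta_1/2)$ and compactly supported in $B(\delta_1)$. If $\|T(y)\|<\delta_1/2$ and no observation is truncated, then $T(y)=\tilde T(y)$. Hence
$$
\|T-\tilde T\eta(\tilde T)\|\le C\mathbf 1(\|T\|\ge\delta_1/2)+\sum_{j:w_j>0}\mathbf 1(sG_j>1)(\|T\|+\|\tilde T\|).
$$
By (A.1) and (A.4), we have $E\|T\|^2\le C(1+\|y\|^2)/n$ and
$$
E(\|T\|+\|\tilde T\|\mid Z_j)\le C\{s+(w_jG_j+\|y\|)/n\}.
$$
On $\{sG_j>1\}$ we have $s<G_j/n$. Summing over $j$ and using (A.1) gives
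$$
E\|T(y)-\tilde T(y)\eta(\tilde T(y))\|\le C(1+\|y\|^2)s\lambda. \tag{C.2}
$$

**Step 2: rescaling and smoothing.** Let $\mathcal B=B(\delta_1/s)$ and $\langle z\rangle=1+\|z\|$. Consider the convex functions
$$
\ell_i(sz)\mathbf 1(sG_i\le1),\qquad nM(sz),\qquad nE[\ell_i(sz);sG_i>1].
$$
Convolve them with a smooth even probability density supported in $B(h)$, where $h\le1$. Denote the results by $f_i$, $m$ and $m_1$. All bounds below are uniform in $h$. Define
$$
g_i=\nabla f_i,\quad A_i=\nabla^2f_i,\quad \bar g_i=g_i-Eg_i,\quad \bar A_i=A_i-EA_i,
$$
$$
\mu=nEg_i=\nabla m-\nabla m_1,\qquad J=nEA_i=\nabla^2m-\nabla^2m_1,\qquad V_z=n\operatorname{var}\{g_i(z)\}.
$$
For $R\ge1$, let
$$
a_i=s+sG_i\mathbf 1(sG_i\le1),\qquad d_i(R)=sD_i(2sR)\mathbf 1(sG_i\le1).
$$
Then $a_i\le2$, $\|\bar g_i\|\le Ca_i$ and $d_i(R)\le2a_i$. On $\mathcal B\cap B(R)$, the gradient $g_i$ stays within distance $d_i(R)$ of $s\psi_i\mathbf 1(sG_i\le1)$.

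By (A.1) and (A.2), $nEa_i^3\le C\lambda$ and $nEd_i(R)\le CR$. The Cauchy–Schwarz inequality then gives $\{nE(a_id_i)\}^2\le nEd_i\cdot nE(a_i^2d_i)\le CR\lambda$. Thus, for $1\le l\le p$ and $0\le j\le2$,
$$
nE\{d_i(R)^la_i^j\}\le
\begin{cases}CR,&l+j=1,\\ CR\epsilon,&l+j=2,\\ C\epsilon^2,&l+j\ge3.\end{cases} \tag{C.3}
$$

Choose $\delta_1$ small enough. By (C4) and (A.1), on $\mathcal B$,
$$
\max\Big\{\|\nabla^2m-I_p\|,\ \frac{\|\nabla m-z\|}{\langle z\rangle}\Big\}\le\min\{\tfrac12,C\epsilon\langle z\rangle\},\qquad\|\nabla m_1\|\le\lambda. \tag{C.4}
$$
In particular, $\langle x\rangle\ge\langle z\rangle/4$ for every $x$ in the convex hull of $z$, $\nabla m(z)$ and $\mu(z)$. Moreover,
$$
\|V_z-V\|\le2nE\{a_id_i(\langle z\rangle)\}+\lambda+Cs^2\langle z\rangle^2\le C\epsilon\langle z\rangle. \tag{C.5}
$$
The middle expression is at most $2E\{(1+G_i)D_i(4\delta_1)\}+\lambda+C\delta_1^2$. By (A.2), we may therefore also assume that $V/2\preceq V_z\preceq2V$ on $\mathcal B$.

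Let $F=\sum_iw_if_i$ and $\kappa_s(x)=s^{-p}\kappa(x/s)$. Let $z_h(y)$ minimize $F(z)-sy^\top z$ on the closure of $\mathcal B$. This minimizer is unique for almost every $y$, because the convex conjugate is differentiable almost everywhere. The area formula for $\nabla F$ gives
$$
E\int z_h(y)\eta(sz_h(y))\kappa(y)\,dy=\int_{\mathcal B}z\eta(sz)\Psi(z)\,dz,\qquad
\Psi=E\{\kappa_s(\nabla F)\det\nabla^2F\}. \tag{C.6}
$$
As $h\to0$, $F(z)\to\tilde L(sz)$ uniformly. Hence $sz_h(y)\to\tilde T(y)$ for almost every $y$.

**Step 3: a local limit bound.** Let $\varphi$ and $\varphi_z$ be the densities of $\mathcal N(0,\bar wV)$ and $\mathcal N(0,\bar wV_z)$. Derivatives of $\varphi_z$ are taken in its argument only. We claim that, for every set $I$ of at most $p$ indices, $z\in\mathcal B$ and $x\in\mathbb R^p$,
$$
\Big|E\kappa_s\Big(x+\sum_{i\notin I}w_i\bar g_i(z)\Big)-\bar\kappa\varphi_z(x)\Big|\le C\lambda\langle x\rangle^{-p-2}. \tag{C.7}
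$$

Let $\xi=g_i(z)/s$, and let primes denote an independent copy. Then $\|\xi\|\le G$ and $\operatorname{var}(\xi)\succeq V/2$. For $\|u\|\le u_0$,
$$
1-|Ee^{\mathrm iu^\top\xi}|^2=E[1-\cos\{u^\top(\xi-\xi')\}]\ge\tfrac13E\big[\{u^\top(\xi-\xi')\}^2;G+G'\le1/u_0\big].
$$
Since $EG^2<\infty$, we can fix $u_0$ so small that the right side is at least $c\|u\|^2$.

Let $\chi_i(v)$ be the characteristic function of $w_i\bar g_i(z)$ for $i\notin I$, and put $\chi_i=1$ for $i\in I$. Let $\chi_i^*$ be the characteristic function of $\mathcal N(0,w_i^2V_z/n)$. Below, $\partial$ is any partial derivative of order at most $p+2$.

For $i\notin I$, the two laws have the same first two moments. Their absolute moments of orders $3,\dots,p+2$ are at most $Cw_i^{p+2}\lambda/n$. For $i\in I$, (A.3) gives $w_i^2/n\le Cs\le C\lambda$. Taylor's formula therefore yields
$$
\sum_i|\partial(\chi_i-\chi_i^*)(v)|\le C\lambda\langle v\rangle^3 .
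$$
If $\partial$ has positive order, centering also gives $\sum_i(|\partial\chi_i|+|\partial\chi_i^*|)\le C\langle v\rangle$.

Apply Leibniz's rule to
$$
\prod_i\chi_i-\prod_i\chi_i^*=\sum_i(\chi_i-\chi_i^*)\prod_{j<i}\chi_j\prod_{j>i}\chi_j^* .
$$
Every resulting term contains at least $n/4-2p-3$ undifferentiated factors with $w_j=1$ and $j\notin I$. For $\|v\|\le u_0/s$, each of these has modulus at most $e^{-c\|v\|^2/n}$. On this set, therefore,
$$
\Big|\partial\Big(\prod_i\chi_i-\prod_i\chi_i^*\Big)\Big|\le C\lambda\langle v\rangle^{p+5}e^{-c\|v\|^2}.
$$

The difference in (C.7) equals
$$
\int e^{\mathrm iv^\top x}\Big[\hat\kappa(sv)\Big(\prod_i\chi_i-\prod_i\chi_i^*\Big)+\{\hat\kappa(sv)-\hat\kappa(0)\}\prod_i\chi_i^*\Big]dv .
$$
The bracket and its derivatives up to order $p+2$ have $L^1$ norm $O(\lambda+s)=O(\lambda)$. Integration by parts proves (C.7).

**Step 4: expansion of the determinant.** Let $\mathcal D$ be the mixed discriminant, that is, the symmetric $p$-linear form on symmetric matrices with $\mathcal D(A,\dots,A)=\det A$. It satisfies $\mathcal D(x_1x_1^\top,\dots,x_px_p^\top)=\det(x_1,\dots,x_p)^2/p!$. Hence it is nonnegative and monotone on positive semidefinite matrices.

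Let $\phi_1,\dots,\phi_p$ be smooth convex functions on a ball $B$, and suppose that each $\nabla\phi_j$ takes values in a ball of radius $r_j$. Then
$$
\int_B\mathcal D(\nabla^2\phi_1,\dots,\nabla^2\phi_p)\le C\,r_1\cdots r_p. \tag{C.8}
$$
It suffices to prove this for positive $r_j$. Put $\phi=\sum_j\phi_j/r_j$. By monotonicity, the left side is at most $r_1\cdots r_p\int_B\det\nabla^2\phi$. The last integral is the volume of $\nabla\phi(B)$, which lies in a ball of radius $p$.

Now expand
$$
\det\nabla^2F=\sum_{i_1,\dots,i_p}w_{i_1}\cdots w_{i_p}\mathcal D(A_{i_1},\dots,A_{i_p}),
$$
where the sum runs over indices of positive weight. For a given tuple, let $I$ be its set of entries, and put
$$
Y_I=\sum_{i\in I}w_i\bar g_i,\qquad\Gamma_I=E\{\kappa_s(\nabla F)\mid Z_i,i\in I\},\qquad\Pi_I=C\langle z\rangle^{-p-2}\prod_{i\in I}w_i^{p+4}.
$$
Apply (C.7) at $x=\mu+Y_I$, and expand $\varphi_z$ around $\mu$. For $0\le t\le1$ we have $\langle\mu+tY_I\rangle^{-1}\le\langle Y_I\rangle/\langle\mu\rangle\le C\langle z\rangle^{-1}\prod_{i\in I}w_i$. This gives the three bounds
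$$
\begin{aligned}
|\Gamma_I-\bar\kappa\{\varphi_z(\mu)+Y_I^\top\nabla\varphi_z(\mu)\}|&\le\Pi_I\Big(\lambda+\sum_{i\in I}a_i^2\Big),\\
|\Gamma_I-\bar\kappa\varphi_z(\mu)|&\le\Pi_I\Big(\lambda+\sum_{i\in I}a_i\Big),\\
|\Gamma_I|&\le\Pi_I .
\end{aligned}
$$
We use the first when $|I|=p$ and the second when $|I|=p-1$. We use the third to discard the tuples with $|I|\le p-2$.

Integrate the errors over the shell $\{z\in\mathcal B:R/2\le\langle z\rangle<R\}$, where $R=2,4,8,\dots$, and apply (C.8) with the radii $d_i(R)$. Then take expectations and sum over tuples with a given pattern of coincidences. By independence and (A.3), an index that has multiplicity $l$ and carries a factor $a_i^j$ contributes at most $CnE\{d_i(R)^la_i^j\}$.

Every error term contains a factor $\lambda$, or an index with $l+j\ge3$, or two indices with $l+j=2$. By (C.3), the total error on the shell is at most $CR^{-p-2}R^p\epsilon^2$.

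Write $\Psi\approx\Psi'$ if $\int_{\mathcal B}\langle z\rangle|\Psi-\Psi'|\le C\epsilon^2$. Summing over the shells gives $\Psi\approx\bar\kappa(\Psi_0+\Psi_1+\Psi_2)$, where, with the index $i$ omitted,
$$
\begin{aligned}
\Psi_0&=\varphi_z(\mu)\det J,\\
\Psi_1&=\bar w\,p\,\nabla\varphi_z(\mu)^\top nE\{\bar g\,\mathcal D(A,J,\dots,J)\},\\
\Psi_2&=\bar w\tbinom p2\varphi_z(\mu)\,nE\mathcal D(A,A,J,\dots,J).
\end{aligned}
$$
The term $\Psi_2$ is absent if $p=1$. We have used that the sums of weights over distinct indices in these three terms are $n^p$, $\bar wn^p$ and $\bar wn^{p-1}$, up to factors $1+O(1/n)$. These factors can be dropped. Indeed, by (C.3), (C.4) and (C.8), the shell integrals of $|\Psi_0|$, $|\Psi_1|$ and $|\Psi_2|$ are at most $Ce^{-cR^2}$ times $1$, $\epsilon$ and $\epsilon$, respectively.

**Step 5: evaluation.** Each of the following replacements changes the shell integrals by at most $C\epsilon^2e^{-cR^2}$ in $L^1$.

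1. Replace $J$ by $\nabla^2m$ and $\mu$ by $\nabla m$. Here we use $\|\nabla m_1\|\le\lambda$, multilinearity, and (C.8) with $m_1$ as one of the functions.
2. In $\Psi_1$ and $\Psi_2$, replace $\nabla^2m$, $\nabla m$ and $V_z$ by $I_p$, $z$ and $V$. These terms already have size $\epsilon$. The bounds (C.4) and (C.5), with the monotonicity of $\mathcal D$, supply a second factor $\epsilon$.
3. In $\Psi_0$, replace $\varphi_z$ by $\varphi+\frac{\bar w}2\operatorname{tr}\{(V_z-V)\nabla^2\varphi\}$. This is its first-order expansion in the covariance, and the remainder is quadratic in $V_z-V$. In the correction term, which has size $\epsilon$, replace $\nabla m$ by $z$ and $\det\nabla^2m$ by $1$.

Expanding $\det(I_p+tA)$ shows that
$$
p\,\mathcal D(A,I_p,\dots,I_p)=\operatorname{tr}A,\qquad\tbinom p2\mathcal D(A,A,I_p,\dots,I_p)=\sigma_2(A):=\tfrac12\{(\operatorname{tr}A)^2-\operatorname{tr}(A^2)\}.
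$$
Also $E(\bar g\operatorname{tr}A)=E(\bar g\operatorname{tr}\bar A)$. Since $0\preceq J\preceq2I_p$, we have $nE\sigma_2(A)=nE\sigma_2(\bar A)+O(1/n)$. Therefore
$$
\Psi\approx\bar\kappa\Big\{\varphi(\nabla m)\det\nabla^2m-\frac{\bar w}2\operatorname{tr}(V\nabla^2\varphi)+\bar w\,\Omega\Big\}, \tag{C.9}
$$
where
$$
\Omega=nE\big\{\tfrac12\bar g^\top(\nabla^2\varphi)\bar g+(\nabla\varphi)^\top\bar g\operatorname{tr}\bar A+\varphi\,\sigma_2(\bar A)\big\}.
$$

By the product rule, the expression in the last braces equals $\frac12\sum_{j,l}\partial_j\partial_l\{\varphi(\bar g\bar g^\top)_{jl}\}-\operatorname{div}(\varphi\bar A\bar g)$. Since $\bar A$ is symmetric, $\bar A\bar g=\frac12\nabla\|\bar g\|^2$. The Hessians of the individual losses thus disappear:
$$
\Omega=\tfrac12\sum_{j,l}\partial_j\partial_l\{\varphi(V_z)_{jl}\}-\tfrac12\operatorname{div}(\varphi\nabla\operatorname{tr}V_z).
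$$

We now integrate (C.9) against $z\eta(sz)$. The middle term contributes zero by symmetry. In the last term, integrate by parts until no derivative falls on $V_z$. The terms involving derivatives of $\eta$ are $O(e^{-cn})$. Since $-\bar w\nabla\varphi=V^{-1}z\varphi$, we obtain
$$
\bar w\int_{\mathcal B} z\eta(sz)\Omega\,dz=\tfrac12V^{-1}\int_{\mathcal B}z\operatorname{tr}(V_z)\varphi(z)\,dz+O(e^{-cn}). \tag{C.10}
$$
Let $h\to0$. Convex functions are differentiable almost everywhere. So for almost every $z$, $V_z$ converges boundedly to $\operatorname{var}\{\dot\ell(sz)\mathbf 1(sG\le1)\}=V(sz)+O(\lambda)$.

In the first term of (C.9), $m$ converges in $C^2$ to $nM(sz)$, which we again call $m$. Substitute $x=\nabla m(z)$. The map $z\mapsto\nabla m(z)-z$ vanishes at zero and is $\frac12$-Lipschitz. Hence the substitution is injective, $\|x\|\asymp\|z\|$, and the image of $B(\delta_1/(2s))$ contains $\mathcal B'=B(\delta_1/(4s))$. For $x\in\mathcal B'$, (C4) gives
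$$
z=x-\{\nabla m(x)-x\}+O(s^{2\alpha}\|x\|^{1+2\alpha}).
$$
By symmetry and integration by parts,
$$
\begin{aligned}
\int_{\mathcal B} z\eta(sz)\varphi(\nabla m)\det\nabla^2m\,dz&=-\int_{\mathcal B'}\nabla m(x)\varphi(x)\,dx+O(\epsilon^2)\\
&=-\bar w^{-1}V^{-1}\int_{\mathcal B'}x\,m(x)\varphi(x)\,dx+O(\epsilon^2).
\end{aligned} \tag{C.11}
$$

The domains on the right sides of (C.10) and (C.11) can be enlarged to $B(\delta/s)$ at a cost of $O(e^{-cn})$. Their sum is then $s^{-1}\beta(\bar w/n)+O(\epsilon^2)$. Together with (C.2) and (C.6), this proves (C.1).

**Step 6: removing the tilt.** There is an even admissible probability density $\kappa_0$. For example, normalize the square of the inverse Fourier transform of a real even bump function supported in $B(u_0/2)$.

Adding the optimality inequalities for $T(y)$ and $\hat\theta^{(1)}$ gives $y^\top\{T(y)-\hat\theta^{(1)}\}\ge0$. For a unit vector $e$, integrate this against $\kappa_0(y-e)$ to get
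$$
e^\top\hat\theta^{(1)}\le\sum_{j=1}^p\int T_j(y)\,y_j\kappa_0(y-e)\,dy .
$$
Each function $y_j\kappa_0(y-e)$ is admissible, and its integral is the $j$-th coordinate of $e$. By (C.1), $e^\top E(\hat\theta^{(1)}|\mathcal S_1)\le e^\top\beta(\bar w/n)+Cs\epsilon^2$. Letting $e$ run over the coordinate vectors and their negatives gives
$$
\|E(\hat\theta^{(1)}|\mathcal S_1)-\beta(\bar w/n)\|\le Cs\epsilon^2. \tag{C.12}
$$

**Step 7: averaging over the subsample.** We have
$$
\beta(\bar w/n)=sV^{-1}\int_{B(\delta/s)}z\Big\{\tfrac12\operatorname{tr}V(sz)-\frac{nM(sz)}{\bar w}\Big\}\varphi(z)\,dz .
$$
Since $V(sz)$ is bounded and $nM(sz)\le C\|z\|^2$, the derivative in $\bar w$ is $O(s)$ on bounded subsets of $[1,\infty)$.

Next, $n\bar w-n$ is twice the number of coinciding pairs of draws. The coincidence indicators are pairwise independent with mean $1/N$, so $E|\bar w-1-n/N|\le Cs$. Replacing $\beta(\bar w/n)$ by $\beta$ in (C.12) therefore costs $O(s^2)$ on average. Irregular subsamples contribute $O(n^{-2})$. Since $s\le C\lambda$, we conclude that $\|b-\beta\|\le Cs\epsilon^2$. Bounded values of $n$ are covered by increasing $C$. ∎

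## APPENDIX D: PROOF OF THEOREM 3

By symmetry of $\zeta$, we may replace $V(\zeta)$ by $V(\zeta)-V$ in (2.2), and $M(\zeta)$ by $M(\zeta)-\|\zeta\|^2/2$. By (C4), the latter is $O(\|\zeta\|^{2+\alpha})$ and contributes $O(s^{1+\alpha})$ to $\beta$. For the former,
$$
\|V(\theta)-V\|\le2E\{G_iD_i(2\|\theta\|)\}+C\|\theta\|^2. \tag{D.1}
$$

**Part (i).** Theorem 2 gives $b-\beta=O(1/n)=o(\tau)$. The limit and the equivalence follow from Theorem 1. If $\alpha=1$ and (2.3) holds, then $\beta=O(s^2)=o(\tau)$.

**Part (ii).** By (A.2) and the tail bound, for $x>0$,
$$
E\{G_iD_i(r)\}\le xED_i(r)+2E[G^2;G>x]\le C(xr+x^{2-q}).
$$
Taking $x=r^{-1/(q-1)}$ gives the bound $Cr^{(q-2)/(q-1)}$. Hence $\beta=O(s^{1+\gamma})$ by (D.1).

Since $\gamma<\min(1,q-2)$, we can choose $\gamma'$ strictly between these two numbers. Then $\lambda\le s^{\gamma'}EG^{2+\gamma'}=o(s^\gamma)$. Also $s^{2\alpha}=o(s^\gamma)$. Theorem 2 gives
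$$
b=\beta+o(s^{1+\gamma}). \tag{D.2}
$$
Condition (2.4) is equivalent to $s^{1+\gamma}=o(\tau)$, so Theorem 1 yields (2.1).

**Part (iii).** By (D.2) and Theorem 1, it suffices to find a model with $|\beta|\asymp s^{1+\gamma}$. If $\gamma=(q-2)/(q-1)$, use Example 4 and (3.2).

Otherwise $\gamma=\alpha$. Take $\Theta=[-1,1]$ and $\ell=\theta^2/2+\theta_+^{2+\alpha}-Z\theta$, with $Z$ uniform on $\{-1,1\}$. Then (C1)–(C4) hold, $G$ is bounded and $V(\theta)=1$. Formula (2.2) gives $\beta(\nu)=-\nu^{-1}E[\zeta_+^{3+\alpha};|\zeta|<\delta]$, so $|\beta|\asymp s^{1+\alpha}$. ∎

## APPENDIX E: PROOF OF THEOREM 4

Let $U_k=\sqrt n\,(n^{-1}\sum_{i\in\mathcal S_k}\psi_i-\bar\psi)$, and let $\bar U$ be their average. Given the data, the $U_k$ are independent and identically distributed with mean zero. Their conditional covariance is the empirical covariance $\hat V$ of the scores, and $\hat V\to_pV$.

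The variables $\|U_1\|^2$ are uniformly integrable. This follows from Steps 2 and 4 of Appendix A, together with $n\|\bar\psi\|^2\le N\|\bar\psi\|^2$.

For fixed $x$, each entry of $K^{-1}\sum_kU_kU_k^\top\mathbf 1(\|U_k\|\le x)$ has conditional variance at most $x^4/K$. The omitted part is uniformly small in $L^1$ when $x$ is large. Therefore $K^{-1}\sum_kU_kU_k^\top\to_pV$. In addition, $E\|\bar U\|^2\le C/K\to0$.

Finally,
$$
\sqrt n(\hat\theta^{(k)}-\hat\theta_{\rm BAG})=-(U_k-\bar U)+\sqrt n(\Delta^{(k)}-\bar\Delta),
$$
and $nK^{-1}\sum_k\|\Delta^{(k)}-\bar\Delta\|^2\to_p0$ by Lemma 1. The Cauchy–Schwarz inequality gives $\tau^{-2}\widehat{\rm SE}^2\to_pV=\Sigma$. The second statement follows from Slutsky's theorem. ∎
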